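\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{d_{TV}}

\begin{document}

\title[Orders of sum-product statistics and endpoint estimation]{On the highest order of sum-product statistics needed to estimate the endpoint of a power tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lo's sum-product statistics
\[
T_n(p)=\frac1{k\,p!}\sum_{i=1}^k\bigl(\min(Y_{n-i+1,n},Y_{n-l,n})-Y_{n-k,n}\bigr)^p
\]
(with $l$ fixed, $k\to\infty$, $k/n\to0$) are asymptotically normal at the rate $\sqrt k$ for each fixed order $p$. We determine how far this rate can be improved by letting the order grow, when the goal is to estimate the endpoint $\theta$ of an exact power tail $\Prob(Y>y)=(\theta-y)^\gamma$ with known $\gamma$. For every $\gamma>0$, uniformly in $1\le P\le k$, we find up to constant factors the minimax error of all estimators based on $Y_{n-k,n},T_n(1),\dots,T_n(P)$. The rate offered by the order statistics themselves is reached if and only if $P$ is at least a positive power of $k$ when $\gamma=2$, at least a constant multiple of $k^{1/(2\gamma)}$ when $1/2\le\gamma<2$, and at least $k-O(1)$ when $\gamma<1/2$. For $\gamma>2$ the first order is enough. The lower bounds hold for arbitrary Borel functions of the exactly observed statistics.
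\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $X_1,X_2,\dots$ be independent observations from a distribution function ($d.f.$) $F$ with $F(1)=0$. Put $Y_i=\log X_i$ and $G(y)=F(e^y)$, and write $Y_{1,n}\le\dots\le Y_{n,n}$ for the order statistics of $Y_1,\dots,Y_n$. For $0\le l<k<n$, Lo \cite{lo} defined statistics $T_n(p)$, $p\ge1$, as sums of products of the upper spacings. The iterated integral by which he represents them in his Section 4 evaluates to
\begin{equation}\label{T}
T_n(p)=\frac1{k\,p!}\sum_{i=1}^k\bigl(\min(Y_{n-i+1,n},Y_{n-l,n})-Y_{n-k,n}\bigr)^p ,
\end{equation}
and we take this as their definition. For $l=0$, $T_n(1)$ is the statistic of Hill \cite{hill} and $2T_n(2)$ is the second moment of Dekkers, Einmahl and de Haan \cite{dedh}. Lo showed that, if $F$ lies in the extremal domain, $l$ is fixed and
\begin{equation}\tag{K}
k=k(n)\to\infty,\qquad k/n\to0,
\end{equation}
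then any fixed set of the $T_n(p)$, suitably centered and scaled, is asymptotically normal at the rate $\sqrt k$. He closed his paper by asking for the properties of the process as $p\to\infty$.

Here we determine what the high orders can gain. The natural place to look is the Weibull domain, where $1-G(y)$ behaves like $(\theta-y)^\gamma$ near a finite endpoint $\theta$. The first two orders estimate $\theta$ with an error of order $(k/n)^{1/\gamma}k^{-1/2}$ (see \cite{dedh}). For $\gamma<2$ this is far from the best rate $n^{-1/\gamma}$, which the sample maximum attains. We refer to \cite{ih}, \cite{hall} and \cite{smith} for this non-regular theory, and to \cite{fnr} for a more recent estimator. High moments were brought to the problem by Girard, Guillou and Stupfler \cite{ggs1}, \cite{ggs2}. They combine a few moments of the whole sample, of orders comparable to $p$. For a power tail their stochastic error is of order $n^{-1/2}p^{\gamma/2-1}$, provided $np^{-\gamma}\to\infty$. The gain over fixed orders is thus $p^{1-\gamma/2}$. These results concern particular estimators, and we know of no earlier lower bound for estimators restricted to moments up to a growing order.

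We obtain matching upper and lower bounds for an exact power tail. For $\gamma<2$ and $P\le k/2$, the orders up to $P$ gain exactly the factor $P^{2-\gamma}$, the square of the previous one, until the best rate is reached. For $1/2\le\gamma<2$ the best rate is reached at $P\asymp k^{1/(2\gamma)}$. At $\gamma=1/2$ there is a second transition. Below this value the best rate requires $k-P$ to stay bounded, although the first $k$ orders determine every order statistic appearing in (\ref{T}).

The main difficulty is the lower bound. The statistics are $P$ real numbers observed without error, $P$ may be almost as large as $k$, and an estimator may use their fine digits. The orthogonal polynomial expansions of the information in a fixed number of moments (see Jarrett \cite{jarrett}) give no control of this. We show instead that a displacement of the extreme observations can be compensated \emph{exactly}, in all $P$ statistics, by statistically invisible displacements of other observations.

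Several ideas come from elsewhere. The resolution $P^{-2}$ of polynomials of degree $P$ at the end of an interval is classical, and governs for instance the Lanczos method \cite{kw}. The closest relative of our transition is due to Kuijlaars \cite{kuij}, who built on Rakhmanov \cite{rakh}. He showed that whether the Lanczos method finds the extreme eigenvalues early depends on how the eigenvalue density compares with the arcsine density, which corresponds to $\gamma=1/2$. That is a result on one algorithm for deterministic spectra, and it does not bound the error of other procedures. Integration by parts is a standard way of bounding total variation (see \cite{dls}). Our upper bound for $\gamma<1/2$ borrows from the theory of entire functions of order less than $1/2$, whose minimum modulus is large \cite{boas}.

The results are stated in Section 2. Section 3 contains three lemmas on interpolation and power sums, and Section 4 the proofs of the theorems.

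\section{STATEMENT AND DESCRIPTION OF THE RESULTS}

\subsection{THE MODEL AND THE RATES}

Fix $\gamma>0$ and an integer $l\ge0$. We consider the family
\begin{equation}\label{model}
1-G_\theta(y)=(\theta-y)^\gamma,\qquad \theta-1\le y\le\theta,\qquad 1\le\theta\le2 .
\end{equation}
The $d.f.$ $F(x)=G_\theta(\log x)$ belongs to the Weibull domain of parameter $\gamma$. For $1\le P\le k$ the data are
\[
Z_n(P)=\bigl(Y_{n-k,n},T_n(1),\dots,T_n(P)\bigr).
\]
By Newton's identities, $Z_n(k)$ is equivalent to $(Y_{n-k,n},\dots,Y_{n-l,n})$. Orders beyond $k$ add nothing to it.

\begin{definition}
For $0<\varepsilon<1/2$, the minimax error $\mathcal R_n(P,\varepsilon)$ is the infimum of the numbers $r>0$ for which some Borel function $\hat\theta$ of $Z_n(P)$ satisfies
\[
\sup_{1\le\theta\le2}\Prob_\theta\bigl(|\hat\theta-\theta|>r\bigr)\le\varepsilon .
\]
\end{definition}

\begin{definition}
Put $m=\max(1,m_*)$, where
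\[
m_*=\begin{cases}kP^{-2\gamma},&\gamma\ge1/2,\\ kP^{-2\gamma}(1-P/k)^{1-2\gamma},&\gamma<1/2,\end{cases}
\]
and define
\[
\Delta(k,P)=\begin{cases}m^{1/\gamma-1/2},&\gamma<2,\\ (\log(P+1))^{-1/2},&\gamma=2,\\ k^{1/\gamma-1/2},&\gamma>2.\end{cases}
\]
\end{definition}

One may think of $m$ as the number of extreme observations which the first $P$ orders are unable to separate from one another.

\subsection{MINIMAX THEOREMS FOR $T_n(1),\dots,T_n(P)$}

\begin{theorem}\label{th1}
Let $\gamma>0$, $l\ge0$ and $0<\varepsilon<1/2$ be fixed, and let $k$ satisfy $(K)$. There are constants $0<c<C<\infty$, depending only on $\gamma$, $l$ and $\varepsilon$, such that in the model (\ref{model}), for all large $n$ and all $1\le P\le k$,
\[
c\,n^{-1/\gamma}\Delta(k,P)\le\mathcal R_n(P,\varepsilon)\le C\,n^{-1/\gamma}\Delta(k,P).
\]
\end{theorem}

\begin{theorem}\label{th2}
Under the same assumptions, let $1\le P=P(n)\le k$. Then $\mathcal R_n(P,\varepsilon)=O(\mathcal R_n(k,\varepsilon))$ if and only if the condition in the last column holds.
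\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
range of $\gamma$ & order of $\mathcal R_n(k,\varepsilon)$ & condition on $P$\\ \hline
$\gamma>2$ & $(k/n)^{1/\gamma}k^{-1/2}$ & none\\ \hline
$\gamma=2$ & $(n\log k)^{-1/2}$ & $\liminf\,\log P/\log k>0$\\ \hline
$1/2\le\gamma<2$ & $n^{-1/\gamma}$ & $\liminf P\,k^{-1/(2\gamma)}>0$\\ \hline
$0<\gamma<1/2$ & $n^{-1/\gamma}$ & $k-P=O(1)$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

The estimators of Theorem \ref{th1} use the value of $\gamma$. In the following range of orders this knowledge is unnecessary.

\begin{theorem}\label{th3}
Let $l$ be fixed, let $k$ satisfy $(K)$, and let $2\le P\le k/2$. There is an estimator $\hat\theta$, depending only on $k$, $P$ and $Z_n(P)$, with the following property. If $1-G(y)=b(\theta-y)^\gamma$ in a left neighborhood of $\theta$, for some $b>0$ and $0<\gamma\le2$, and if $kP^{-2\gamma}\to\infty$, then
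\[
\hat\theta-\theta=O_{\Prob}\bigl(n^{-1/\gamma}\Delta(k,P)\bigr).
\]
\end{theorem}

\begin{remark}
For bounded $P$, Theorem \ref{th1} gives $(k/n)^{1/\gamma}k^{-1/2}$ for every $\gamma$, so no function of a fixed set of Lo's statistics improves on his rate for the endpoint. For the uniform law ($\gamma=1$) the minimax error is of order $n^{-1}\max(1,\sqrt k/P)$. For $\gamma<1/2$ and $P\ge k/2$, it exceeds the best rate by a factor of order
\[
(k-P+1)^{(1-2\gamma)(2-\gamma)/(2\gamma)} .
\]
\end{remark}

\begin{remark}
The lower bound remains valid over any class of $d.f.$'s containing (\ref{model}), and for any subset of the orders $1,\dots,P$. It restricts the highest order used, and not the number of statistics. The upper bounds are for exact power tails. We do not study the bias caused by second order terms.
\end{remark}

\section{TECHNICAL LEMMAS CONCERNING INTERPOLATION AND POWER SUMS}

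The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $n$, $k$ or $P$, and $\asymp$ means equality up to such factors. The total variation distance is $\TV$, and $\beta=1/\gamma$ throughout.

\subsection{COMPENSATION OF A DISPLACEMENT}

Let $R>0$ and let $I_1,\dots,I_P$ be disjoint compact intervals in $(R,\infty)$. For $h\in\prod_iI_i$ the Lagrange polynomials are
\[
\ell_j(u;h)=\prod_{i\ne j}\frac{u-h_i}{h_j-h_i}.
\]
Let $H_{j\alpha}$, $1\le j\le P$, $1\le\alpha\le n_j$, be independent, with all $n_j\ge1$. Suppose that $H_{j\alpha}$ has a density $\varphi_j\in C^1(\mathbb R)$, supported by $I_j$, with $\mathcal I_j=\int\varphi_j'^2/\varphi_j<\infty$. Put
\[
A_j=\sup|\partial\ell_j/\partial h_j|+\mathcal I_j^{1/2}\sup|\ell_j|,
\]
the suprema being over $0\le u\le R$ and $h\in\prod_iI_i$. For $x\in[0,R]^N$, let $\mathcal L_x$ be the law of
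\[
S=\Bigl(\sum_{a=1}^Nx_a^p+\sum_{j,\alpha}H_{j\alpha}^p\Bigr)_{1\le p\le P}.
\]

\begin{lemma}\label{L1}
For all $x,x'\in[0,R]^N$,
\[
\TV(\mathcal L_x,\mathcal L_{x'})\le\sum_{a=1}^N|x_a-x_a'|\ \sum_{j=1}^PA_jn_j^{-1/2}.
\]
\end{lemma}

\begin{proof}
By the triangle inequality it is enough to move one coordinate $u=x_a$. Let $\Psi\in C^1(\mathbb R^P)$ with $|\Psi|\le1$, and consider the random polynomial $\Pi(z)=\sum_{p=1}^Ppz^{p-1}(\partial_p\Psi)(S)$. The derivatives of $\Psi(S)$ with respect to $u$ and to $H_{j\alpha}$ are $\Pi(u)$ and $\Pi(H_{j\alpha})$.

Choose one variable $h_j$ in each group $\{H_{j\alpha}\}_\alpha$. Since $\deg\Pi<P$, we have $\Pi(u)=\sum_j\ell_j(u;h)\Pi(h_j)$. Averaging over all the choices gives
\[
\Pi(u)=\sum_{j=1}^P\frac1{n_j}\sum_{\alpha=1}^{n_j}\bar\ell_j(H_{j\alpha})\Pi(H_{j\alpha}).
\]
Here $\bar\ell_j(z)$ is the average of $\ell_j(u;h)$, with $h_j=z$, over the choices in the other groups. The function $\bar\ell_j$ does not depend on the $j$-th group. Integration by parts in $H_{j\alpha}$ yields
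\[
\E\bigl[\bar\ell_j(H_{j\alpha})\Pi(H_{j\alpha})\bigr]=-\E\bigl[\Psi(S)\zeta_{j\alpha}\bigr],\qquad \zeta_{j\alpha}=\frac{(\bar\ell_j\varphi_j)'}{\varphi_j}(H_{j\alpha}).
\]
Given the other groups, the $\zeta_{j\alpha}$, $\alpha\le n_j$, are independent and centered, with second moments at most $A_j^2$. Hence
\[
\Bigl|\frac d{du}\E\Psi(S)\Bigr|\le\sum_j\E\Bigl|\frac1{n_j}\sum_\alpha\zeta_{j\alpha}\Bigr|\le\sum_jA_jn_j^{-1/2}.
\]
Integrate in $u$ and take the supremum over $\Psi$.
\end{proof}

\subsection{BOUNDS FOR THE INTERPOLATION WEIGHTS}

The weights decay quickly when the nodes grow slightly faster than the squares, even if the nodes are irregular.

\begin{lemma}\label{L2}
Let $0<\kappa\le1\le B$, and let $0<h_1<\dots<h_N$ satisfy
\begin{align}
\log(h_j/h_i)&\ge2\log(j/i)+\kappa(i^{-1/4}-j^{-1/4})-Bi^{-2/5}&&(i<j),\label{H1}\\
\log(h_{j+1}/h_j)&\ge1/(Bj^3)&&(j<N).\label{H2}
\end{align}
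Then, for every $j$, with constants depending only on $\kappa$ and $B$,
\[
\prod_{i\ne j}|1-h_j/h_i|^{-1}\le C\exp(-cj^{3/4}),\qquad\sum_{i\ne j}\frac{h_j}{|h_i-h_j|}\le Cj^4 .
\]
\end{lemma}

\begin{proof}
By (\ref{H2}), both $|1-h_j/h_i|$ and $|1-h_i/h_j|$ are at least $cj^{-3}$ for $i\ne j$. By (\ref{H1}), $h_j/h_i\le e^Bj^2/i^2$ for $i>j$. Use the first fact for $i\le2e^Bj$ and the second one for larger $i$. This proves the bound on the sum, and bounds the product by $(Cj^3)^{Cj}$. We may therefore assume that $j$ is large.

We compare with the nodes $i^2$, for which
\begin{equation}\label{squares}
\prod_{i\ne j}|1-j^2/i^2|=\frac{(N-j)!\,(N+j)!}{2\,(N!)^2}\ge\frac12 .
\end{equation}
Put $D_i=\log|1-h_j/h_i|-\log|1-j^2/i^2|$. If $0<|i-j|\le j^{2/3}$, then $D_i\ge-C\log j$.

For the other indices put $y_i=2|\log(i/j)|$ and $e_i=B\min(i,j)^{-2/5}$. For large $j$ we have $e_i\le y_i/4$, as one sees separately for $i\le\sqrt j$, for $\sqrt j<i\le j/2$, and for $i>j/2$, where $y_i\ge cj^{-1/3}$. The derivative of $\log(e^y-1)$ is $1/(1-e^{-y})$, which is decreasing and larger than $1$. Thus (\ref{H1}) gives, for $i<j-j^{2/3}$,
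\[
D_i\ge\kappa(i^{-1/4}-j^{-1/4})-\frac{e_i}{1-e^{-y_i/2}}=\kappa(i^{-1/4}-j^{-1/4})-\frac{Bi^{-2/5}j}{j-i}.
\]
The derivative of $\log(1-e^{-y})$ is $1/(e^y-1)$. Thus, for $i>j+j^{2/3}$,
\[
D_i\ge-\frac{e_i}{e^{3y_i/4}-1}=-\frac{Bj^{-2/5}}{(i/j)^{3/2}-1}.
\]
The terms containing $B$ add up to at most $Cj^{3/5}\log j$. The terms containing $\kappa$ are positive, and those with $i\le j/2$ add up to at least $cj^{3/4}$. Therefore $\sum_{i\ne j}D_i\ge cj^{3/4}-Cj^{2/3}\log j$, and (\ref{squares}) finishes the proof.
\end{proof}

\subsection{CHOICE OF THE RANKS}

Our nodes will lie near order statistics whose ranks are given by the next lemma. This is where $m_*$ and the value $\gamma=1/2$ appear. Fix $\kappa\in(0,1]$, requiring $2\gamma+\kappa\gamma/4<1$ if $\gamma<1/2$, and put
\[
\Phi(x)=x^{2\gamma}\exp(-\kappa\gamma x^{-1/4}),\qquad x\ge1 .
\]

\begin{lemma}\label{L3}
There is $c_0=c_0(\gamma)\in(0,1]$ with the following property. If $1\le\mu\le c_0m_*$, there is a function $\rho$ on $[1,\infty)$ such that $\rho'\ge1$, $\rho/\Phi$ is nondecreasing, $\rho(P+1)\le k$, and
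\[
\max(x,4\mu x^{2\gamma})\le\rho(x)\le C\mu x^{1+2\gamma}.
\]
\end{lemma}

\begin{proof}
Put $b=4\mu/\Phi(1)$ and $\rho(x)=4\mu+\int_1^x\max(1,b\Phi'(t))\,dt$. Then $\rho'\ge1$ and $\max(x,b\Phi(x))\le\rho(x)\le x+b\Phi(x)$, which gives the displayed bounds.

If $\gamma\ge1/2$, then $b\Phi'\ge1$. Hence $\rho=b\Phi$ and $\rho(P+1)\le C\mu P^{2\gamma}\le Cc_0k$, which is at most $k$ for small $c_0$.

Let $\gamma<1/2$. The function $u(x)=\Phi(x)/\Phi'(x)=x/(2\gamma+\kappa\gamma x^{-1/4}/4)$ satisfies $u'>1$, so $\Phi$ is concave. Let $x_0$ be the least $x\ge1$ with $b\Phi'(x)\le1$. Then $x_0\le C\mu^{1/(1-2\gamma)}$. We have $\rho=b\Phi$ on $[1,x_0]$ and $\rho'=1$ afterwards. Since $\rho(x_0)=b\Phi'(x_0)u(x_0)\le u(x_0)$, we get $\rho\le u$ on $[x_0,\infty)$, that is, $\rho'/\rho\ge\Phi'/\Phi$. So $\rho/\Phi$ is nondecreasing. Finally,
\[
\rho(P+1)\le P+C\mu\min(P,x_0)^{2\gamma}.
\]
If $P\le k/2$, the last term is at most $Cc_0k$. If $P>k/2$, then $\mu\le2c_0(k-P)^{1-2\gamma}$, and the last term is at most
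\[
C\mu^{1/(1-2\gamma)}\le C(2c_0)^{1/(1-2\gamma)}(k-P).
\]
In both cases $\rho(P+1)\le k$ for small $c_0$.
\end{proof}

\section{PROOFS OF THEOREMS}

From now on, constants may depend on $\gamma$, $l$ and $\varepsilon$. Put $L=k^\beta$ and $\Delta=\Delta(k,P)$. For $0\le\delta<L$ define the density
\[
f_\delta(v)=\gamma(v-\delta)^{\gamma-1}(L-\delta)^{-\gamma},\qquad\delta<v<L ,
\]
and write $f=f_0$, so that $kf(v)=\gamma v^{\gamma-1}$. For a sample $V_1,\dots,V_k$ with order statistics $V_{(1)}\le\dots\le V_{(k)}$, let
\[
V_i^*=\max(V_i,V_{(l+1)}),\qquad S=\Bigl(\sum_{i=1}^k(V_i^*)^p\Bigr)_{1\le p\le P}.
\]

Given $Y_{n-k,n}=t$, the $k$ larger observations, taken in random order, are independent with the law of $Y$ given $Y>t$. Transform them by
\begin{equation}\label{red}
V=L(\theta-Y)/(\theta-t).
\end{equation}
They then have the density $f$ under $\Prob_\theta$, and the density $f_\delta$ under $\Prob_{\theta'}$, where $\theta'=\theta-\delta(\theta-t)/L$. By (\ref{T}) and the binomial formula, $(T_n(1),\dots,T_n(P))$ and $S$ determine each other once $t$ and $\theta$ are fixed.

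Under $\Prob_\theta$, the variable $s_n=\theta-Y_{n-k,n}$ is the $\beta$-th power of a Beta$(k+1,n-k)$ variable. Hence
\begin{equation}\label{sn}
s_n/a_n\to1\ \text{ in probability},\qquad a_n=(k/n)^\beta=Ln^{-\beta}.
\end{equation}

\subsection{THE LOWER BOUND}

\begin{lemma}\label{L4}
For each $\varepsilon>0$ there is $c_1>0$ such that, for all large $k$, all $1\le P\le k$ and all $0\le\delta\le c_1\Delta$, the laws of $S$ under $f$ and under $f_\delta$ are at total variation distance at most $\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mu_0\ge 2$ be a large constant, chosen below. The constant $c_1$ is chosen last, and no other constant depends on it. Put $\mu=c_0m_*$ if $c_0m_*\ge\mu_0$, and $\mu=1$ otherwise. Let $R=\mu^\beta\le L$. Then $\mu\asymp m$ and
\begin{equation}\label{info}
R^{\gamma-2}+\int_R^Lv^{\gamma-3}dv\asymp\Delta^{-2}.
\end{equation}
For $\gamma=2$ this uses $P\le k/m=\min(k,P^4)\le P^4$. In particular,
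\begin{equation}\label{dsmall}
\delta\le Cc_1R/\sqrt\mu ,
\end{equation}
and we may assume $\delta\le R/8$.

\medskip
\emph{Step 1. Only the extreme points need to be moved.} Take a $C^1$ function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,R/4]$ and to $0$ on $[R/2,\infty)$, with $|\chi'|\le8/R$. Draw $V_1,\dots,V_k$ from $f$, and independently declare each $V_i$ an \emph{edge point} with probability $\chi(V_i)$. Adding $\delta$ to the edge points produces a sample from the density
\[
\tilde f(v)=(\chi f)(v-\delta)+((1-\chi)f)(v).
\]
On $(\delta,R/4]$ we have $\tilde f/f_\delta=(1-\delta/L)^\gamma=1+O(\delta/R)$, and this interval has $f_\delta$-mass at most $CR^\gamma/k$. On $(R/4,L)$, both $\tilde f(v)$ and $f_\delta(v)$ equal $f(v)(1+O(\delta/v))$, and $f_\delta\asymp f$. By (\ref{info}),
\[
k\int\frac{(\tilde f-f_\delta)^2}{f_\delta}\le C\delta^2\Delta^{-2}\le Cc_1^2 .
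\]
The squared Hellinger distance is subadditive over products and is bounded by the chi-square divergence. So the $k$-samples from $\tilde f$ and from $f_\delta$ are at total variation distance at most $Cc_1$. It remains to compare $f$ with $\tilde f$.

If $\mu=1$, then $R=1$ and $k\int|\tilde f-f|\le C\delta^{\min(\gamma,1)}$. The lemma then follows from (\ref{dsmall}). We now suppose $\mu\ge\mu_0$.

\medskip
\emph{Step 2. Labels.} For a small constant $\sigma\le1/4$, chosen in Step 3, put $y(v)=(v/R)^{3/2}/\sigma$. The cell of an integer $i$ is $\{v\ge0:|y(v)-i|\le1\}$. Let $w_i(v)=\cos^2(\pi(y(v)-i)/2)$ on this cell and $w_i(v)=0$ elsewhere, so that $\sum_iw_i=1$. Independently give each point $V$ which is not an edge point the label $i$ with probability $w_i(V)$. We regard ``edge'' as one more label. Given all the labels, the points are independent.

Consider a cell contained in $(R,L)$, and let $v$ be any point of it. The points carrying its label $i$ have a density proportional to $fw_i$, which is of class $C^1$. On the cell, $f$ and $y'$ vary by bounded factors. Hence the Fisher information $\mathcal I$ of this density and the expected number of points with this label satisfy
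\begin{equation}\label{cell}
\mathcal I^{1/2}\le Cy'(v)\le\frac{Cv}{\sigma R^2},\qquad k\int fw_i\ge\frac{cv^{\gamma-1}}{y'(v)}\ge c\sigma\mu(v/R)^{-3/2}.
\end{equation}
At most $\sqrt\mu/\sigma+2$ of these cells meet $[R,R\mu^{1/3}]$, and for each of them the expected number is at least $c\sigma\sqrt\mu$. By Chernoff's bound, they all receive at least half their expected number, with probability tending to $1$ as $\mu\to\infty$. For the other cells, $\mu(v/R)^{-3}\le1$. So if $\mu_0$ is large in terms of $\sigma$, the following holds with probability at least $1-\varepsilon/4$: every label which is used, and whose cell lies in $(R,L)$, is carried by at least
\begin{equation}\label{count}
c\sigma\mu(v/R)^{-3}
\end{equation}
points.

\medskip
\emph{Step 3. Selection of $P$ labels.} Take $\rho$ from Lemma \ref{L3} and put $r_j=\lfloor\rho(j)\rfloor$ for $1\le j\le P+1$. Then $\max(j,3\mu j^{2\gamma})\le r_j\le k$. Since $\rho'\ge1$ and $\rho(x)/x^{2\gamma}$ is nondecreasing,
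\begin{equation}\label{gaps}
r_{j+1}-r_j\ge\tfrac12\bigl(\rho(j+1)-\rho(j)\bigr)\ge c\,r_{j+1}/j .
\end{equation}
Write $V_{(r)}^\gamma=k\Gamma_r/\Gamma_{k+1}$, where the $\Gamma_r$ are the partial sums of independent standard exponential variables. There is $B_0=B_0(\varepsilon)$ such that, with probability at least $1-\varepsilon/4$,
\begin{equation}\label{gam}
|\log(\Gamma_r/r)|\le B_0r^{-2/5}\quad(r\ge1),\qquad\Gamma_{r_{j+1}}-\Gamma_{r_j}\ge\frac{r_{j+1}-r_j}{B_0j^2}\quad(j\le P).
\end{equation}
The first part follows from the law of the iterated logarithm. The second follows from $\Prob(\Gamma_r\le xr)\le(ex)^r\le ex$, valid for $x\le1/e$.

Suppose that (\ref{gam}) holds, and put $h_j^0=V_{(r_j)}$. For large $\mu_0$, the ratios $\Gamma_{r_j}/r_j$ and $\Gamma_{k+1}/k$ lie in $[0.9,1.1]$. Therefore
\[
2^\beta Rj^2\le h_j^0\le CRj^{2+\beta}.
\]
For $i<j$, the monotonicity of $\rho/\Phi$ gives
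\[
\log\frac{h_j^0}{h_i^0}=\beta\log\frac{\Gamma_{r_j}}{\Gamma_{r_i}}\ge\beta\log\frac{\Phi(j)}{\Phi(i)}-\beta(2B_0+1)i^{-2/5}.
\]
By (\ref{gaps}) and (\ref{gam}),
\[
\log\frac{h_{j+1}^0}{h_j^0}\ge\beta\,\frac{\Gamma_{r_{j+1}}-\Gamma_{r_j}}{\Gamma_{r_{j+1}}}\ge\frac c{B_0j^3}.
\]
Thus $h_1^0,\dots,h_{P+1}^0$ satisfy (\ref{H1}) and (\ref{H2}) with a constant $B_1=B_1(\gamma,\varepsilon)$.

None of these is an edge point. For $j\le P$, let $I_j$ be the cell of the label of $h_j^0$. Since $y(h_j^0)\ge j^3/\sigma$, every $v\in I_j$ satisfies $|\log(v/h_j^0)|\le2\sigma j^{-3}$. We choose $\sigma$ small in terms of $B_1$ and $\gamma$, and then $\mu_0$ large. With (\ref{cell}) and (\ref{count}) we obtain:
\begin{enumerate}
\item[(i)] the cells $I_1,\dots,I_P$ are disjoint and lie in $(R,L)$;
\item[(ii)] every $h\in\prod_jI_j$ satisfies (\ref{H1}) and (\ref{H2}) with $B=2B_1$;
\item[(iii)] the $j$-th label is carried by $n_j\ge c\mu j^{-C}$ points, and $\mathcal I_j^{1/2}\le Cj^C/R$.
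\end{enumerate}
In (i), the cell $I_P$ stays below $L$ because it stays below $h_{P+1}^0$.

Call a labelling \emph{good} if it contains $P$ labels satisfying (i)--(iii). This is a property of the labels alone, and it has probability at least $1-\varepsilon/2$. For each good labelling, fix one such choice of $P$ labels. For $0\le u\le R$ we have
\[
|\ell_j(u;h)|\le\prod_{i\ne j}|1-h_j/h_i|^{-1},\qquad\frac{\partial\ell_j}{\partial h_j}=-\ell_j\sum_{i\ne j}\frac1{h_j-h_i}.
\]
So Lemma \ref{L2} and (iii) give, in the notation of Lemma \ref{L1},
\begin{equation}\label{sumA}
\sum_{j=1}^PA_jn_j^{-1/2}\le\frac C{R\sqrt\mu}\sum_{j\ge1}j^Ce^{-cj^{3/4}}\le\frac C{R\sqrt\mu}.
\end{equation}

\medskip
\emph{Step 4. Compensation.} The expected numbers of points in $(0,R/8]$ and in $(0,R/2]$ are $8^{-\gamma}\mu$ and $2^{-\gamma}\mu$. For large $\mu_0$, with probability at least $1-\varepsilon/4$, there are at most $2\mu$ edge points and at least $l+1$ of them lie in $(0,R/8]$. In that case the $l+1$ smallest points are edge points, both before and after the shift by $\delta$. The map $V\mapsto V^*$ then changes only edge points and commutes with the shift.

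Condition on the labels, and on the positions of all the points which do not carry one of the $P$ selected labels. Suppose that the labelling is good and that the event just described occurs. Let $x$ be the vector of the values $V_i^*$ of the edge points. The conditional laws of $S$ before and after the shift are $\mathcal L_x$ and $\mathcal L_{x+(\delta,\dots,\delta)}$, translated by the same vector. By Lemma \ref{L1}, (\ref{sumA}) and (\ref{dsmall}), their distance is at most
\[
2\mu\delta\cdot\frac C{R\sqrt\mu}\le Cc_1 .
\]
Together with Step 1, the distance in the lemma is at most $3\varepsilon/4+Cc_1$. It remains to take $c_1$ small.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th1}]
Apply Lemma \ref{L4} with $\varepsilon'=(1-2\varepsilon)/4$. Let $\theta=2$ and $\theta'=2-\delta_n$, where $\delta_n=c_2n^{-\beta}\Delta$ and $c_2\le c_1/2$. Since $\Delta\le Ck^{\beta-1/2}$, we have $\delta_n\le Cc_2a_n/\sqrt k$.

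The density of $s_n$ is proportional to $s^{\gamma(k+1)-1}(1-s^\gamma)^{n-k-1}$ on $(0,1)$. For large $n$ it is unimodal, and by Stirling's formula its maximum is at most $C\sqrt k/a_n$. The laws of $Y_{n-k,n}$ under $\theta$ and $\theta'$ differ by a translation of size $\delta_n$. Their distance is therefore at most $C\delta_n\sqrt k/a_n\le Cc_2$, which is at most $\varepsilon'$ for small $c_2$.

By (\ref{sn}), $\theta-Y_{n-k,n}\in[a_n/2,2a_n]$ with $\Prob_\theta$-probability at least $1-\varepsilon'$ for large $n$. For such a threshold, the reduction (\ref{red}) gives $\delta\le2c_2\Delta\le c_1\Delta$. The two conditional laws of $(T_n(1),\dots,T_n(P))$ are then at distance at most $\varepsilon'$. Hence the two laws of $Z_n(P)$ are at distance at most $3\varepsilon'<1-2\varepsilon$.

An estimator with error at most $\delta_n/3$ with probability at least $1-\varepsilon$, under both $\theta$ and $\theta'$, would force this distance to be at least $1-2\varepsilon$. So $\mathcal R_n(P,\varepsilon)\ge\delta_n/3$.
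\end{proof}

\subsection{A POLYNOMIAL ESTIMATING EQUATION}

Let $V_1,\dots,V_k$ have the density $f$, and put
\[
W_i=V_i/L,\qquad\xi_i=1-W_i,\qquad\xi_i^*=1-V_i^*/L .
\]
Then $\Prob(W_i\le w)=w^\gamma$, and $T_n(1),\dots,T_n(P)$ give the first $P$ power sums of $s_n\xi^*$. We shall estimate $s_n$ by a scale equivariant function $\hat s$ of these sums, and put $\hat\theta=Y_{n-k,n}+\hat s$. In studying $\hat s/s_n$ we may take $s_n=1$.

For an integer $d\ge1$, let $Q_d$ be the polynomial of degree $d-1$ such that
\[
Q_d(\sin^2a)=\Bigl(\frac{\sin da}{d\sin a}\Bigr)^2,\qquad\text{and put}\qquad g_d(z)=d^2\int_z^1Q_d(u)^2du .
\]
Then $g_d$ is a nonincreasing polynomial of degree $2d-1$. We have $0\le Q_d(u)\le\min(1,1/(d^2u))$ on $(0,1]$, and $Q_d\ge4/\pi^2$ on $[0,d^{-2}]$. Replacing $\sin$ by $\sinh$ shows that $0\le Q_d\le C$ on $[-d^{-2},0]$. Hence
\begin{equation}\label{gd}
0\le g_d(z)\le C/(1+d^2|z|),\qquad-d^{-2}\le z\le1 .
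\end{equation}
Put
\[
\omega_d=\int_0^1\frac{z^{\gamma-1}dz}{(1+d^2z)^2}\asymp\begin{cases}d^{-2\gamma},&\gamma<2,\\ d^{-4}\log(d+1),&\gamma=2,\\ d^{-4},&\gamma>2.\end{cases}
\]
We also have
\begin{equation}\label{Qlow}
\int_{1/(2d^2)}^1Q_d(z)^2(1-z)z^{\gamma-1}dz\ge c\,\omega_d .
\end{equation}
For $\gamma<2$, and for bounded $d$, it suffices to integrate over $1/2\le d^2z\le3/4$. For $\gamma\ge2$ and large $d$, substitute $z=\sin^2a$. The integral is then at least $cd^{-4}\int_{1/d}^1\sin^4(dt)\,t^{2\gamma-5}\,\mathrm dt$, which has the order of $\omega_d$.

For $0<\tau\le1$, let $g(w)=g_d(w/\tau)$ if $w\le\tau$, and $g(w)=0$ otherwise. For $x\in[0,\infty)^k$ and $s>0$ put
\[
N_x(s)=\sum_{i=1}^kg(1-x_i/s),\qquad\lambda=k\,\E g(W_1),\qquad\nu=k\tau^\gamma\omega_d .
\]
The function $N_x$ is continuous and nonincreasing. We define
\[
\hat s(x)=\inf\{s>0:N_x(s)\le\lambda\}.
\]

\begin{lemma}\label{L5}
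Let $\varepsilon>0$ and $B\ge1$. There is $A=A(\gamma,l,\varepsilon,B)\ge1$ with the following property. If $\nu\ge16A^2$ and $\eta=A\tau d^{-2}\nu^{-1/2}$, then with probability at least $1-\varepsilon$,
\[
N_{\xi^*}(1-\eta)\ge\lambda+B\sqrt\nu,\qquad N_{\xi^*}(1+\eta)\le\lambda-B\sqrt\nu .
\]
\end{lemma}

\begin{proof}
Note that $\eta\le\tau/(4d^2)$, and let $|s-1|\le\tau/(4d^2)$. Then $1-\xi_i/s$ differs from $W_i$ by at most $\tau/(3d^2)$. By (\ref{gd}),
\[
0\le g(1-\xi_i/s)\le\frac C{1+d^2W_i/\tau}\mathbf 1\{W_i\le2\tau\}.
\]
Thus $\operatorname{Var}N_\xi(s)\le C\nu$ and $|N_\xi(s)-N_{\xi^*}(s)|\le Cl$. Moreover,
\[
-\frac d{ds}\E N_\xi(s)=k\gamma\int_{1-1/s}^1|g'(w)|(1-w)\bigl(1-s(1-w)\bigr)^{\gamma-1}dw .
\]
For $\tau/(2d^2)\le w\le1$ we have $w/2\le1-s(1-w)\le3w/2$. By (\ref{Qlow}), the right side is at least $c\nu d^2/\tau$. Since $\E N_\xi(1)=\lambda$, it follows that
\[
\E N_\xi(1-\eta)\ge\lambda+cA\sqrt\nu,\qquad\E N_\xi(1+\eta)\le\lambda-cA\sqrt\nu .
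\]
Here $c$ and $C$ depend only on $\gamma$. Chebyshev's inequality gives the result for large $A$.
\end{proof}

The relative error $\eta$ satisfies
\begin{equation}\label{eta}
L\eta\asymp\nu^{\beta-1/2}\ \ (\gamma<2),\qquad L\eta\asymp(\log(d+1))^{-1/2}\ \ (\gamma=2),
\end{equation}
and $L\eta\asymp k^{\beta-1/2}$ if $\gamma>2$ and $\tau=1$.

\subsection{RECOVERY OF LOCAL SUMS WHEN $\gamma<1/2$}

If $\tau=1$ and $2d-1\le P$, then $N_x$ depends on $x$ only through its first $P$ power sums. This is false for $\tau<1$. The next lemma shows that it is nearly true when few orders are missing.

\begin{lemma}\label{L6}
Let $\gamma<1/2$ and $\varepsilon>0$. There are constants $K\ge2$ and $M_0>l$ with the following property. Let $M$ be an integer with $M_0\le M\le k/K$, let $d=M$ and $\tau=(KM/k)^\beta$, and fix $s$ with $|s-1|\le\tau/4$. With probability at least $1-\varepsilon$, every $x\in[0,1]^k$ having the same first $k-M$ power sums as $\xi^*$ satisfies
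\[
|N_x(s)-N_{\xi^*}(s)|\le1 .
\]
\end{lemma}

\begin{proof}
In this proof no constant depends on $K$. Let $v_1\le\dots\le v_k$ be the ordered $V_i^*$, and let $0\le\tilde v_1\le\dots\le\tilde v_k$ be the ordered $L(1-x_i)$. Put
\[
q(z)=\prod_i(z-v_i),\qquad\tilde q(z)=\prod_i(z-\tilde v_i),\qquad a=M^\beta,\qquad T=L(1-s+s\tau).
\]
Then $T\le L$, and $T$ lies between $3/4$ and $5/4$ times $L\tau=K^\beta a$. In particular $T\ge2a$.

\medskip
\emph{Upper bound for $q-\tilde q$.} By Newton's identities, $\deg(q-\tilde q)<M$, so $q^{(M)}=\tilde q^{(M)}$. By Rolle's theorem, the $i$-th zero of this common derivative is at least $\tilde v_i$ and at most $v_{i+M}$. Thus $\tilde v_M\le v_{2M}$. Let $e_M$ be the $M$-th elementary symmetric function. Then
\[
|q^{(M)}(-a)|=M!\,|q(-a)|\,e_M\bigl((a+v_1)^{-1},\dots,(a+v_k)^{-1}\bigr),
\]
and likewise for $\tilde q$. For $q$ we bound $e_M$ by the $M$-th power of the sum, divided by $M!$. For $\tilde q$ we keep only the first term of $e_M$. This gives
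\[
\frac{|\tilde q(-a)|}{|q(-a)|}\le\frac1{M!}\Bigl(\sum_i\frac1{a+v_i}\Bigr)^M(a+v_{2M})^M .
\]
Now $\E\sum_i(a+v_i)^{-1}\le\int_0^\infty(a+t^\beta)^{-1}dt=CM/a$ and $\E v_{2M}^\gamma\le2M$. By Markov's inequality, the right side is at most $C_1^M$, for some $C_1\ge1$, with probability at least $1-\varepsilon/3$.

On the circle $|z|=a$, both $|q|$ and $|\tilde q|$ are largest at $-a$. The maximum principle applied to $(q-\tilde q)(z)/z^M$ outside this circle gives
\begin{equation}\label{diff}
|q(z)-\tilde q(z)|\le2(2C_1K^\beta)^M|q(-a)|,\qquad|z|=T .
\end{equation}

\medskip
\emph{Lower bound for $q$.} On $|z|=T$ we have $|q(z)|\ge|q(T)|$. Consider the sum of independent variables $Z=\sum_i\log(|T-V_i|/(a+V_i))$. Its mean is
\[
\int_0^k\bigl(\log|1-Tt^{-\beta}|-\log(1+at^{-\beta})\bigr)dt .
\]
The integrand is negative for $t>k$, since $T\le L$. We extend the integral to $(0,\infty)$ and use the classical formulas
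\[
\int_0^\infty\log|1-t^{-\beta}|\,dt=\pi\cot\pi\gamma,\qquad\int_0^\infty\log(1+t^{-\beta})\,dt=\frac\pi{\sin\pi\gamma}.
\]
This gives $\E Z\ge T^\gamma\pi\cot\pi\gamma-M\pi/\sin\pi\gamma$, where $\cot\pi\gamma>0$ because $\gamma<1/2$. Integrating the square of the integrand gives $\operatorname{Var}Z\le CT^\gamma$. As $T^\gamma\asymp KM$, there is $c_3>0$ such that, for all large $K$, we have $Z\ge c_3KM$ with probability at least $1-\varepsilon/3$.

For large $M_0$ we also have $V_{(l+1)}\le a$ with probability at least $1-\varepsilon/3$. Replacing $V_i$ by $V_i^*$ then changes $Z$ by at most $l\log4$. So $|q(T)|\ge4^{-l}e^{c_3KM}|q(-a)|$. With (\ref{diff}) we get, with probability at least $1-\varepsilon$ and for all admissible $x$,
\begin{equation}\label{ratio}
\sup_{|z|=T}|\tilde q(z)/q(z)-1|\le2\cdot4^l\bigl(2C_1K^\beta e^{-c_3K}\bigr)^M .
\end{equation}

\medskip
\emph{Conclusion.} Let $\tilde g(z)=g_d((s-1+z/L)/(s\tau))$. By the definition of $T$, $N_{\xi^*}(s)$ and $N_x(s)$ are the sums of $\tilde g$ over the zeros of $q$ and of $\tilde q$ in the disc $|z|<T$. For $|z|\le T$, the point at which $g_d$ is evaluated has modulus at most $2$. Since $|Q_d|\le1$ on $[0,1]$, Bernstein's bound on the growth of polynomials gives $|Q_d|\le11^d$ at such points. Hence $T\sup_{|z|=T}|\tilde g'(z)|\le C_2^M$, with an absolute constant $C_2\ge1$.

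Choose $K$ so large that the right side of (\ref{ratio}) is at most $C_2^{-M}/2$. Then $\log(\tilde q/q)$ is holomorphic near the circle $|z|=T$, and has modulus at most $C_2^{-M}$ on it. By the residue theorem and an integration by parts,
\[
N_x(s)-N_{\xi^*}(s)=\frac1{2\pi i}\oint\tilde g\,\Bigl(\log\frac{\tilde q}q\Bigr)'dz=-\frac1{2\pi i}\oint\tilde g'\log\frac{\tilde q}q\,dz ,
\]
which has modulus at most $1$.
\end{proof}

\subsection{END OF THE PROOFS}

\begin{proof}[Proof of the upper bound in Theorem \ref{th1}]
By (\ref{sn}), it is enough to find a scale equivariant estimator $\hat s$ such that, when $s_n=1$, we have $|\hat s-1|\le\eta$ with probability at least $1-3\varepsilon/4$, for some $\eta\le C\Delta/L$. We apply Lemmas \ref{L5} and \ref{L6} with $\varepsilon/4$ in place of $\varepsilon$, and with $B=2$.

First take $\tau=1$, and let $d$ be the largest integer with $2d-1\le P$ and $k\omega_d\ge16A^2$. It exists for large $k$. Then $\hat s(\xi^*)$ is a function of the first $P$ power sums, and it lies in $[1-\eta,1+\eta]$ on the event of Lemma \ref{L5}. For $\gamma<2$ we have $\nu\asymp\max(1,kP^{-2\gamma})$. For $\gamma=2$ we have $d\ge c\min(P,k^{1/4})$, so $\log(d+1)\asymp\log(P+1)$. By (\ref{eta}) and the line following it, $L\eta\asymp\Delta$ whenever $\gamma\ge1/2$. The same is true when $\gamma<1/2$ and $k-P>k/K$.

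There remains the case $\gamma<1/2$ and $k-P\le k/K$. Let $M=\max(k-P,M_1)$, where $M_1\ge M_0$ is a constant integer. For large $k$ we have $M\le k/K$. Take $d$ and $\tau$ as in Lemma \ref{L6}. Then $\nu\asymp M^{1-2\gamma}\asymp m$, and $\nu\ge16A^2$ if $M_1$ is large.

Consider the vectors $x_1\ge\dots\ge x_k\ge0$ whose first $k-M$ power sums are the observed ones. They form a nonempty compact set. Let $x$ be its lexicographically least element, which is a Borel and scale equivariant function of the data. The ordered $\xi^*$ belongs to the set, so $x_1\le1$. Lemma \ref{L5}, and Lemma \ref{L6} at $s=1\pm\eta$, show that
\[
N_x(1-\eta)>\lambda>N_x(1+\eta)
\]
with probability at least $1-3\varepsilon/4$. Then $|\hat s(x)-1|\le\eta$, and $L\eta\asymp m^{\beta-1/2}=\Delta$ by (\ref{eta}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Theorem \ref{th1}, the property is equivalent to $\Delta(k,P)=O(\Delta(k,k))$. For $\gamma\ge2$ the table follows at once. For $\gamma<2$ we have $\Delta(k,k)=1$, so the property means that $m_*$ is bounded. If $\gamma\ge1/2$, this says that $kP^{-2\gamma}$ is bounded. If $\gamma<1/2$, then $m_*=(k/P)^{2\gamma}(k-P)^{1-2\gamma}$, which is bounded if and only if $k-P$ is.
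\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
With probability tending to $1$, the threshold $Y_{n-k,n}$ lies in the neighborhood where the tail is an exact power. The reduction (\ref{red}) then applies, and $s_n=O_{\Prob}(a_n)$.

We have $\E\xi_1=1/(\gamma+1)$ and $\E\xi_1^2=2/((\gamma+1)(\gamma+2))$. Hence the ratio $U=T_n(2)/T_n(1)^2$ equals $(\gamma+1)/(\gamma+2)+O_{\Prob}(k^{-1/2})$. Following \cite{dedh}, put $\hat\gamma=(2U-1)/(1-U)$ when this is a positive number, and $\hat\gamma=1$ otherwise. Then $\hat\gamma-\gamma=O_{\Prob}(k^{-1/2})$.

Take $\tau=1$ and $d=\lfloor(P+1)/2\rfloor$, so that $\nu\ge ckP^{-2\gamma}\to\infty$. Define $\hat s$ as before, with $\lambda$ replaced by
\[
\hat\lambda=k\int_0^1g_d(w)\hat\gamma w^{\hat\gamma-1}dw .
\]
The estimator $\hat\theta=Y_{n-k,n}+\hat s$ uses neither $b$ nor $\gamma$. When $2\hat\gamma>\gamma$, the Cauchy--Schwarz inequality with respect to the law of $W_1$ gives
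\[
|\hat\lambda-\lambda|\le k\bigl(\E g_d(W_1)^2\bigr)^{1/2}\frac{|\hat\gamma-\gamma|}{\sqrt{\gamma(2\hat\gamma-\gamma)}}=O_{\Prob}(\sqrt\nu).
\]
Given $\varepsilon>0$, choose $B$ such that $|\hat\lambda-\lambda|<B\sqrt\nu$ with probability at least $1-\varepsilon$ for large $n$. Lemma \ref{L5} then gives $|\hat s/s_n-1|\le\eta$ with probability at least $1-2\varepsilon-o(1)$. Since $P\le k/2$, we have $L\eta\asymp\Delta$ by (\ref{eta}), and the theorem follows.
\end{proof}

\end{document}
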